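# The limit of improvement for Bennett-type inequalities under Bernstein's condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zheng (2017) sharpened Bennett's inequality by using the sample size and the dispersion of the variances, and asked for a counterpart under Bernstein's condition $\mathrm EX^k\le \frac12k!\,\epsilon^{k-2}\mathrm EX^2$. This paper gives the counterpart and, for small variances, determines how far it can be improved. The underlying bound on the moment generating function is never attained. However, as $v=\mathrm EX^2/\epsilon^2\to0$, its uniform distance from the admissible moment generating functions is only
$$\exp\{-(192/v)^{1/3}+O(\log(1/v))\}.$$
For equal variances and a fixed deviation of the sample mean, the same expression is the largest possible improvement of the large deviation rate. This extends to unequal variances under a nondegeneracy condition. The examples come from Gauss quadrature and also give finite-sample lower bounds on tail probabilities. Signed moments are essential: with absolute moments the distance is at least of order $v^3$.

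**KEYWORDS** Bennett's inequality; Bernstein's condition; Gauss quadrature; lower bound; tail probability.

**MATHEMATICS SUBJECT CLASSIFICATION** 60E15; 60F10

## 1. Introduction

Bernstein's inequality bounds the upper tail of a sum $S=X_1+\dots+X_n$ of independent centered random variables satisfying
$$\mathrm EX_i^k\le \tfrac12\,k!\,\epsilon^{k-2}\,\mathrm EX_i^2\qquad\text{for all }k\ge2. \tag{1}$$
We rescale so that $\epsilon=1$, and write $\mathcal B(v)$ for the class of variables with mean zero and variance $v$ that satisfy (1). Necessarily $v\le12$, because $v^2\le \mathrm EX^4\le12v$. Put
$$\psi(s)=\frac{s^2}{2(1-s)}=\frac12\Big(\frac1{1-s}-1-s\Big).$$
Our starting point is the following form of the inequality, whose short proof we recall.

**Theorem 1 (Fan, Grama, and Liu 2015).** *Let $X_i\in\mathcal B(v_i)$ be independent and let $n\sigma^2=\sum v_i$. For $t>0$,*
$$\mathrm P(S\ge t)\le\inf_{0<\lambda<1}e^{-\lambda t}\big(1+\sigma^2\psi(\lambda)\big)^n\triangleq B_0(t).$$

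*Proof.* For $X\in\mathcal B(v)$, the even moments show that $\mathrm Ee^{sX}$ is holomorphic in $|s|<1$. By (1), the series
$$D_X(s)\triangleq1+v\psi(s)-\mathrm Ee^{sX}=\sum_{k\ge3}\Big(\frac v2-\frac{\mathrm EX^k}{k!}\Big)s^k \tag{2}$$
has nonnegative coefficients. Hence $\mathrm Ee^{\lambda S}\le\prod(1+v_i\psi(\lambda))$. Now apply Markov's inequality and the arithmetic-geometric mean inequality. □

Relaxing $1+y$ to $e^y$ gives the bound of Bennett (1962). The function $e^{n\sigma^2\psi}$ is the moment generating function of a centered compound Poisson variable with exponential jumps, so this relaxation is natural when $n$ is left free. See Pinelis and Utev (1989) for exact exponential bounds with $n$ free.

For bounded variables with given $n$ and $\sigma^2$, Hoeffding (1963) found the best exponential bound, and Bentkus (2004) refined it to a binomial comparison. Zheng (2017) and Jebara (2018) obtained bounds that use the differences among the variances. Zheng ends by asking for a version of his Theorem 5 under (1). Recently, Khribch and Chérief-Abdellatif (2026) found the least Laplace laws that dominate Bernstein-type classes in convex order. To our knowledge, the distance between $B_0$ and the best possible rate at a given variance has not been determined.

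Section 2 gives the requested counterpart, which is elementary. The main results, in Sections 3 and 4, measure what it loses. Throughout,
$$R=R(v)=(24/v)^{1/3},\qquad \eta(v)=e^{-2R}=\exp\{-(192/v)^{1/3}\},$$
and $c,C$ denote positive absolute constants that may change from line to line. We prove that for all sufficiently small $v$,
$$c\,v^{4/3}\eta(v)\le\inf_{X\in\mathcal B(v)}\ \sup_{0<\lambda<1}D_X(\lambda)\le C\,v^{-5/3}\eta(v), \tag{3}$$
and we transfer both inequalities to tail probabilities.

## 2. Improved Bernstein's inequality

Let $b=\max v_i>0$ and $V=\frac1n\sum(v_i-\sigma^2)^2$. If $V>0$, set
$$a=\sigma^2-\frac{V}{b-\sigma^2},\qquad p=\frac{V}{V+(b-\sigma^2)^2}.$$
If $V=0$, set $a=0$ and $p=1$. Since $\sum v_i(b-v_i)\ge0$, we have $0\le a<b$. The law $(1-p)\delta_a+p\delta_b$ has mean $\sigma^2$ and variance $V$. Define
$$K(\lambda)=(1-p)\log(1+a\psi(\lambda))+p\log(1+b\psi(\lambda)).$$

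**Theorem 2.** *Under the assumptions of Theorem 1,*
$$\mathrm P(S\ge t)\le\inf_{0<\lambda<1}e^{-\lambda t+nK(\lambda)}\triangleq B_V(t).$$

*Proof.* We use the classical Chebyshev–Markov interpolation argument (Karlin and Studden 1966). Write $\psi=\psi(\lambda)$ and $\phi(v)=\log(1+v\psi)$. Let $\ell$ be the quadratic that agrees with $\phi$ at $b$ and is tangent to it at $a$. For $v\in[0,b]$,
$$\phi(v)-\ell(v)=\tfrac16\phi'''(\xi)(v-a)^2(v-b)$$
for some $\xi\in[0,b]$. Matching the first two moments gives $\sum\ell(v_i)=nK(\lambda)$. Therefore
$$\sum_i\log(1+v_i\psi)\le nK(\lambda)-\frac13\Big(\frac{\psi}{1+b\psi}\Big)^3\sum_i(v_i-a)^2(b-v_i). \tag{4}$$
Drop the last term and proceed as in Theorem 1. □

The inequality of Cartwright and Field (1978) says that the arithmetic mean of a positive variable exceeds its geometric mean by at least its variance divided by twice its maximum. It gives
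$$e^{K(\lambda)}\le1+\sigma^2\psi-\frac{V\psi^2}{2(1+b\psi)}.$$
Thus Theorem 2 contains the literal analogue of Zheng's Theorem 5. Also $B_V\le B_0$, with equality when $V=0$.

## 3. Further improvement

We now show that $D_X$ cannot be too small. The constant 192 comes from the following lemma.

**Lemma 3.** *Let $\beta>0$, let $d\ge1$ be an integer, and put $N=d\beta$. Over real polynomials $q$ with $\deg q<d$ and $q(0)=1$, the maximum of $2q'(0)-\int_0^\infty q^2e^{-\beta x}dx$ is*
$$H(N,\beta)=\frac{N(N^2-\beta^2)}{12}-N+\beta-\frac1N .$$
*The maximizer satisfies $\int_0^\infty q^2e^{-\beta x}dx=N(N^2-\beta^2)/12+1/N$.*

*Proof.* Write $q(x)=\sum_{j<d}a_jL_j(\beta x)$. The Laguerre polynomials $L_j$ are orthonormal for $e^{-x}dx$, with $L_j(0)=1$ and $L_j'(0)=-j$. So we must maximize the concave function
$$-2\beta\sum ja_j-\beta^{-1}\sum a_j^2$$
subject to $\sum a_j=1$. The solution is $a_j=1/d-\beta^2(j-\frac{d-1}2)$. Substitute it, using $\sum_{j<d}(j-\frac{d-1}2)^2=d(d^2-1)/12$. □

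For $0<\beta<\rho$, the map
$$w(s)=\frac{s-\rho+\beta}{\rho+\beta-s}$$
sends the half-plane $\operatorname{Re}s<\rho$ onto the unit disc. If $|s|^2=\rho^2-\beta^2$, then $|s-(\rho\pm\beta)|^2=2(\rho\pm\beta)(\rho-\operatorname{Re}s)$. Hence
$$|w(s)|=e^{-\operatorname{artanh}(\beta/\rho)}\qquad\text{on }|s|=\sqrt{\rho^2-\beta^2}. \tag{5}$$

**Theorem 4.** *Let $0<v\le12$ and $0<\lambda<1$. Put $\beta=\sqrt{1-\lambda^2}$ and $\kappa(\lambda)=\beta^{-1}\operatorname{artanh}\beta$. Every $X\in\mathcal B(v)$ satisfies*
$$D_X(\lambda)\ge\frac{v}{4(R+3)}\,e^{-2(R+3)\kappa(\lambda)} .$$

*Proof.* Let $\theta=1-\beta$, so that $0<\theta<\lambda$. Let $d=\lceil(R+2)/\beta\rceil$ and $N=d\beta$. Then $3<R+2\le N<R+3$. Take the maximizer $q$ of Lemma 3 and write $q^2=\sum\gamma_kx^k$. Since $N\ge3$,
$$J\triangleq\int_0^\infty q^2e^{-\beta x}dx\le N^3/10 .$$

Differentiating (2) gives
$$\begin{aligned}\sum_k\gamma_kD_X^{(k)}(\theta)&=\frac v2\Big[J+\frac2v-1-\theta-2q'(0)\Big]-\mathrm E\big[q(X)^2e^{\theta X}\big]\\&\le-\frac v2\Big[H(N,\beta)+1+\theta-\frac2v\Big].\end{aligned}$$
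Because $2/v=R^3/12\le(N-2)^3/12$, the last bracket is at least
$$\frac{6N^2-25N+32}{12}-\frac1N\ge\frac{N^2}{20}\qquad(N\ge3).$$

Put $G(s)=\sum_k\gamma_kk!\,(s-\theta)^{-k-1}$. The coefficients of $D_X$ are nonnegative, so $|D_X(s)|\le D_X(\lambda)$ on $|s|=\lambda$. Cauchy's formula now yields
$$\frac{vN^2}{40}\le\Big|\frac1{2\pi i}\oint_{|s|=\lambda}D_X(s)G(s)\,ds\Big|\le D_X(\lambda)\max_{|s|=\lambda}|G(s)|. \tag{6}$$

On the line $\operatorname{Re}s=1$ we have $G(s)=\int_0^\infty q^2e^{-(s-\theta)x}dx$, so $|G|\le J$ there. Take $\rho=1$ in the definition of $w$. The function $Gw^{2d-1}$ is holomorphic on $\operatorname{Re}s\le1$ and vanishes at infinity. By the maximum principle it is bounded by $J$ on that half-plane. By (5),
$$\max_{|s|=\lambda}|G(s)|\le Je^{(2d-1)\operatorname{artanh}\beta}\le\frac{N^3}{10}e^{2N\kappa(\lambda)}.$$
Insert this in (6) and use $N<R+3$. □

Writing $\beta=\tanh u$ and using $u\le\sinh u$, we see that $\kappa(\lambda)\le1/\lambda$. Letting $\lambda\to1$ proves the left side of (3). For tail probabilities we obtain the following.

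**Theorem 5.** *Under the assumptions of Theorem 1, if $b\le1/8$ and $nb^{1/3}\le t\le n/b$, then*
$$\mathrm P(S\ge t)\le B_V(t)\exp\{-c\,np^2b^{4/3}\eta(b)\}.$$

*Proof.* The infimum defining $B_V(t)$ is attained at some $\lambda\in(0,1)$, where $K'(\lambda)=t/n$. Since $2\psi^2\le\psi'\le\frac12(1-\lambda)^{-2}$,
$$\frac{2pb\psi^2}{1+b\psi}\le\frac tn\le\frac{b}{2(1-\lambda)^2}.$$
The range of $t$ gives $b\psi\le1/p$ and $1-\lambda\le b^{1/3}\le1/2$. In particular,
$$1+b\psi\le2/p,\qquad \frac{\psi}{1+b\psi}\ge\frac15,\qquad \kappa(\lambda)\le1+2b^{1/3}.$$

Call $i$ *high* if $v_i\ge b-2b^2$. For such $i$ we have $R(v_i)\le R(b)+C$, so Theorem 4 gives $D_{X_i}(\lambda)\ge cb^{4/3}\eta(b)$. Hence
$$\log\mathrm Ee^{\lambda X_i}\le\log(1+v_i\psi)-cp\,b^{4/3}\eta(b).$$
If at least $np/2$ indices are high, the claim follows from (4) and Markov's inequality.

Otherwise more than half of the indices are not high, so $b-a\ge b-\sigma^2\ge b^2$. Every high index then has $|v_i-a|\le b-a$. Since $\sum_i(v_i-a)^2=np(b-a)^2$, the other indices contribute at least $npb^4/2$ to this sum. The term subtracted in (4) is therefore at least $cnpb^6$. This suffices, because $b^6\ge cb^{4/3}\eta(b)$. □

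## 4. The limit of improvement

The function $1+v\psi(s)$ is the value at $f(x)=e^{sx}$ of
$$f\mapsto\frac v2\int_0^\infty fe^{-x}dx+\Big(1-\frac v2\Big)f(0)-\frac v2f'(0).$$
The derivative term prevents this functional from being a probability law. Such modifications of the Laguerre weight are known in the theory of orthogonal polynomials (Álvarez-Nodarse and Marcellán 1995). We remove the derivative by quadrature.

We use Gauss's theorem in the following form (Chihara 1978, Chapter I). Suppose a real linear functional is positive on $q^2$ for every nonzero real polynomial $q$ of degree at most $m$. Then it agrees, in degrees below $2m$, with a positive measure on $m$ distinct real points.

**Lemma 6.** *Let $\beta>0$, let $1\le m<d$ be integers, and let $A\ge H(d\beta,\beta)+1$. Define*
$$\Lambda(f)=\int_0^\infty fe^{-\beta x}dx+Af(0)-f'(0).$$
*There is a positive measure $Q$ on $m$ points of $(-1,\infty)$ that agrees with $\Lambda$ in degrees below $2m$. If $m\le d-2$, then also*
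$$\int e^{ux}dQ\le\Lambda(e^{ux})\qquad(0\le u<\beta). \tag{7}$$

*Proof.* For $\deg q<d$, Lemma 3 and the definition of $\Lambda$ give
$$\Lambda(q^2)\ge q(0)^2,\qquad\Lambda(xq^2)=\int_0^\infty xq^2e^{-\beta x}dx-q(0)^2. \tag{8}$$
If $q(0)=0$, then $\Lambda(q^2)=\int_0^\infty q^2e^{-\beta x}dx$. Thus $\Lambda(q^2)>0$ for $q\ne0$, and $Q$ exists. Denote its nodes by $x_1<\dots<x_m$. By (8), $\Lambda((x+1)q^2)>0$ for $q=\prod_{i\ne j}(x-x_i)$. Hence $x_j>-1$.

For (7) we adapt Markov's remainder argument. The case $u=0$ is an equality, so let $u>0$. Put $\pi(x)=\prod(x-x_i)$. Hermite interpolation writes $e^{ux}$ as a polynomial of degree below $2m$ plus $\pi(x)^2g(x)$. By the Hermite–Genocchi formula, $g$ is a positive mixture of the functions $e^{\tau ux}$, $0\le\tau\le1$. So $g$ is positive, increasing and log-convex. With $2\alpha=g'(0)/g(0)$, it follows that
$$g(x)\ge g(0)e^{2\alpha x}\ge g(0)(1+\alpha x)^2\qquad(x\ge0).$$
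These three functions have the same value and derivative at $0$. Therefore
$$\Lambda(e^{ux})-\int e^{ux}dQ=\Lambda(\pi^2g)\ge g(0)\,\Lambda\big(\pi^2(1+\alpha x)^2\big)\ge0,$$
where the last step uses (8) and $m+1<d$. □

The next theorem gives the main example and proves the right side of (3).

**Theorem 7.** *There is an absolute constant $v_0\in(0,1/8]$ such that for every $0<v\le v_0$ some $X\in\mathcal B(v)$ satisfies*
$$\sup_{0<\lambda<1}D_X(\lambda)\le Cv^{-5/3}\eta(v).$$
*Moreover, $X>-1$, $\mathrm EX^k\ge k!\,v/4$ for all $k\ge2$, and the law of $X$ dominates the measure $v^2e^{-x}dx$ on $[1,\infty)$.*

*Proof.* We take $v_0$ small, so that $R$ is large.

*Step 1: quadrature for part of the weight.* Put
$$\beta=R^{-1/2},\quad\rho=1+\frac1R,\quad\theta=\rho-\beta,\quad r=\sqrt{\rho^2-\beta^2},$$
$$d=\lfloor R/\beta\rfloor,\quad m=d-2,\quad A=\frac2v-1-\theta.$$
Then $0<\theta<1$ and $1+\frac1{2R}\le r<\rho$. Since $R-1\le d\beta\le R$,
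$$H(d\beta,\beta)+1\le R^3/12-R+3\le A.$$
Take $\Lambda$ and $Q$ from Lemma 6, and define the positive measure
$$\mu_0(dx)=\frac v2\Big[e^{\theta x}Q(dx)+(e^{-x}-e^{-\rho x})\mathbf 1_{x>0}\,dx\Big].$$

Write $u=s-\theta$. Then $\Lambda(e^{ux})=(\rho-s)^{-1}+2/v-1-s$. For $|s|<1$ this gives
$$1+v\psi(s)-\int e^{sx}d\mu_0=\frac v2\Delta(s),\qquad\Delta(s)\triangleq\Lambda(e^{ux})-\int e^{ux}dQ. \tag{9}$$
The function $\Delta$ is holomorphic in $\operatorname{Re}s<\rho$ and has a zero of order at least $2m$ at $\theta$.

*Step 2: the size of the error.* In terms of $w=w(s)$,
$$u=\frac{2\beta w}{1+w},\qquad\beta-u=\beta\,\frac{1-w}{1+w}.$$
On the disc $|w|\le1-1/m$ we therefore have $|u|\le2R$ and $\operatorname{Re}(\beta-u)\ge\beta/(2m)\ge1/(2R^2)$. Hence $|\Lambda(e^{ux})|\le CR^3$ there.

If $\operatorname{Re}u\ge0$, then (7), applied to $\operatorname{Re}u$, gives $|\int e^{ux}dQ|\le CR^3$. If $\operatorname{Re}u<0$, then $|e^u\int e^{ux}dQ|\le\Lambda(1)\le CR^3$, because the nodes exceed $-1$. Thus $|e^u\Delta|\le CR^3$ on the whole disc. Schwarz's lemma improves this to
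$$|e^u\Delta|\le CR^3\Big(\frac{|w|}{1-1/m}\Big)^{2m}\le CR^3|w|^{2m}.$$

On $|s|=r$ we have $|u|\le3$, and (5) gives $|w|\le e^{-\beta/\rho}<1-1/m$. Also $m\beta/\rho\ge R-4$. So $|\Delta|\le\delta\triangleq CR^3e^{-2R}$ on this circle. By Cauchy's estimate,
$$\Delta(s)=\sum_{k\ge0}e_k(s/r)^k,\qquad e_k\in[-\delta,\delta]. \tag{10}$$

*Step 3: correcting the moments.* Let $U_0$ be the polynomial of degree at most three with $U_0(-1)=0$ and $U_0(k)=-e_k$ for $k=0,1,2$. Its coefficients are $O(\delta)$. Set
$$U(y)=U_0(y)+C_1\delta\,(y+1)y(y-1)(y-2),$$
where the absolute constant $C_1$ is so large that $U(k)\ge\delta$ for all $k\ge3$. Then
$$e_k+U(k)=0\quad(k=0,1,2),\qquad 0\le e_k+U(k)\le C\delta k^4\quad(k\ge3). \tag{11}$$

Since $U(-1)=0$, we can write $U(y)=\sum_{j=1}^4c_j\binom{y+j}{j}$ with $|c_j|\le C\delta$. Define
$$h(x)=re^{-rx}\sum_{j=1}^4c_j\frac{(rx)^j}{j!}\qquad(x>0).$$
Then $\int_0^\infty x^kh\,dx=k!\,r^{-k}U(k)$. Furthermore,
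$$|h(x)|\le C\delta R^4\min(x,1)e^{-x},\qquad e^{-x}-e^{-\rho x}\ge\frac{\min(x,1)}{2R}e^{-x}.$$
Since $\delta R^5\to0$, the measure $\mu=\mu_0-\frac v2h\,\mathbf 1_{x>0}\,dx$ is positive for large $R$. On $[1,\infty)$ its continuous part has density at least $ve^{-x}/(8R)\ge v^2e^{-x}$.

By (9) and (10),
$$1+v\psi(s)-\int e^{sx}d\mu=\frac v2\sum_{k\ge0}(e_k+U(k))(s/r)^k .$$
By (11), $\mu$ has mass $1$, mean $0$ and variance $v$, and it satisfies (1). For $X$ with law $\mu$,
$$\sup_{0<\lambda<1}D_X(\lambda)\le Cv\delta\sum_kk^4r^{-k}\le Cv\delta R^5\le Cv^{-5/3}\eta(v).$$
For small $v$ this is below $v/4$. Every coefficient in (2) is then at most $v/4$, which gives the lower bound on the moments. □

These variables give a lower bound on the tail probability itself.

**Theorem 8.** *Suppose that $b\le v_0$ and that $np$ is an integer, as is automatic for equal variances. Let $v_*=a$ if $a>0$, and $v_*=b$ otherwise. There are independent centered variables satisfying (1), with the given $n,\sigma^2,V$ and $b$, such that for every $t>0$,*
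$$\mathrm P(S\ge t)\ge\frac{c\,v_*^7}{(n+t)^4}\exp\{-Cnb^{-5/3}\eta(b)\}\,B_V(t).$$

*Proof.* Take $np$ variables of variance $b$ and $n(1-p)$ of variance $a$ from Theorem 7. Variables of variance zero are identically zero and are omitted below.

Let $M_i(s)=\mathrm Ee^{sX_i}$. Since $M_i(\lambda)\to\infty$ as $\lambda\to1$, we can choose $\lambda\in(0,1)$ so that $S$ has mean $t$ under the tilted law $d\mathrm P_\lambda=e^{\lambda S}d\mathrm P/\mathrm Ee^{\lambda S}$. As $M_i(\lambda)\ge1$,
$$\log M_i(\lambda)\ge\log(1+v_i\psi)-D_{X_i}(\lambda).$$
The function $v^{-5/3}\eta(v)$ increases on $(0,v_0]$. Changing measure therefore gives
$$\mathrm P(S\ge t)\ge e^{-3}B_V(t)\exp\{-Cnb^{-5/3}\eta(b)\}\ \mathrm P_\lambda(t\le S\le t+3). \tag{12}$$

It remains to bound the last probability. Put $L=1/(1-\lambda)$ and $m_i=\mathrm E_\lambda X_i\in[0,t]$. The moment bounds give, for $0<s<1$,
$$M_i(s)\le\frac1{1-s},\qquad\frac{v_*s}{4(1-s)^2}\le M_i'(s)\le\frac1{(1-s)^2}.$$
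Thus $t\ge m_i\ge v_*(L-1)/4$, and so $L\le4(n+t)/v_*$.

We use the covariance identity behind the zero-bias transformation (Goldstein and Reinert 1997). Let $\tau_i(y)=\mathrm E_\lambda[(X_i-m_i)\mathbf 1_{X_i\ge y}]$. By independence,
$$\tfrac12\mathrm E_\lambda|S-t|=\mathrm E_\lambda[(S-t)\mathbf 1_{S\ge t}]=\sum_i\mathrm E_\lambda\,\tau_i(t-S+X_i). \tag{13}$$

The argument of $\tau_i$ in (13) is at most $n+t$, and $\tau_i(y)=0$ for $y\le-1$. For $-1<y\le n+t$, put $z=\max(y,0)$ and $s=1-1/(L+z)\ge\lambda$. Then
$$\begin{aligned}M_i(\lambda)\tau_i(y)&\le\mathrm E[X_ie^{\lambda X_i}\mathbf 1_{X_i\ge z}]\le e^{-(s-\lambda)z}\,\mathrm E[(X_i+1)e^{sX_i}]\\&\le2e(L+z)^2e^{-(1-\lambda)z}.\end{aligned}$$
The density bound on $[z+1,z+2]\subset[y,y+3]$ gives
$$M_i(\lambda)\,\mathrm P_\lambda(y\le X_i\le y+3)\ge e^{-2}v_*^2e^{-(1-\lambda)z}.$$
Hence the right side of (13) is at most
$$2e^3nv_*^{-2}(L+n+t)^2\,\mathrm P_\lambda(t\le S\le t+3).$$

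For the left side, Jensen's inequality and the density bound on $[1,2]$ give
$$\mathrm E_\lambda|S-t|\ge\mathrm E_\lambda|X_1-m_1|\ge\frac{v_*^2}{4e^2L}.$$
Thus $\mathrm P_\lambda(t\le S\le t+3)\ge cv_*^7/(n+t)^4$. Insert this in (12). □

If uniformity near $\lambda=1$ is not needed, quadrature alone gives an example with explicit constants.

**Theorem 9.** *Let $m\ge2$ be an integer and let $0<v\le24/(m+1)^3$. Some $X\in\mathcal B(v)$ taking $m$ values has equality in (1) for $2\le k<2m$ and satisfies*
$$D_X(\lambda)\le\frac{v\lambda^{2m}}{2(1-\lambda)}\qquad(0<\lambda<1).$$

*Proof.* Lemma 6 applies with $\beta=1$, $d=m+1$ and $A=2/v-1$, because $H(d,1)+2\le d^3/12$ for $d\ge3$. Let $X$ have law $\frac v2Q$. Its mass, mean and moments of order below $2m$ are as required.

We have $x_1=-\alpha\in(-1,0)$ and $x_m\ge\mathrm EX^3/\mathrm EX^2=3$. Also $x_2>0$. Otherwise $q=x\prod_{i\ge3}(x-x_i)$ would give $\int xq^2dQ\le0<\Lambda(xq^2)$.

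Define $h_j$ by $\sum_{j\ge0} h_jz^j=\prod_i(1-x_iz)^{-2}$, and put $h_{-1}=0$. The series
$$F(z)=\frac{1-z}{(1+\alpha z)(1-x_mz)}=\sum_{j\ge0}\frac{(x_m-1)x_m^j+(1+\alpha)(-\alpha)^j}{x_m+\alpha}\,z^j$$
has nonnegative coefficients. So does
$$(1-z)\sum_j h_jz^j=\frac{F(z)^2}{1-z}\prod_{1<i<m}(1-x_iz)^{-2}.$$
Thus $h_j\ge h_{j-1}\ge0$.

For $k=2m+l$ with $l\ge0$, the quotient of $x^k$ on division by $\pi^2=\prod_i(x-x_i)^2$ is $\sum_{j=0}^lh_{l-j}x^j$. By (8), and since $\Lambda(x^j\pi^2)\ge0$ for $j\ge2$,
$$k!-\int x^kdQ=\sum_{j=0}^lh_{l-j}\Lambda(x^j\pi^2)\ge(h_l-h_{l-1})\pi(0)^2\ge0 .$$
Hence $X\in\mathcal B(v)$. Finally, $x^k\ge x^3-x^2$ for $x\ge-1$ and $k\ge3$. So $\mathrm EX^k\ge0$, and the bound follows from (2). □

## 5. Comparisons

Let $T_n(t)$ be the supremum of $\mathrm P(S\ge t)$ over independent centered variables satisfying (1) with given $n,\sigma^2,V,b$. This is the best bound that any method can obtain from these data. Theorems 5 and 8 immediately give the following.

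**Corollary 10.**

*(i) Fix $0\le a<b\le v_0$, a rational $p\in[b,1]$, and $x\in[b^{1/3},1/b]$. As $n\to\infty$ with $np$ an integer, every limit point of $n^{-1}\log[B_V(nx)/T_n(nx)]$ equals*
$$\exp\{-(192/b)^{1/3}+O(\log(1/b))\},$$
*with an absolute implied constant.*

*(ii) Fix $x,\gamma>0$, let all variances equal $\gamma/(\log n)^3$, and let $n\to\infty$. Then*
$$\frac{B_0(nx)}{T_n(nx)}\le n^{4+o(1)}\qquad\text{if }\gamma<192,$$
$$\frac{B_0(nx)}{T_n(nx)}=\exp\Big\{n^{1-(192/\gamma)^{1/3}+o(1)}\Big\}\qquad\text{if }\gamma>192.$$

To compare the successive refinements, expand
$$K(\lambda)=\sigma^2\psi-\tfrac12\sigma^4\psi^2-\tfrac12V\psi^2+O(b^3\psi^3).$$
The first term gives Bennett's bound. The second is gained by keeping $n$, and the third by using $V$. Theorem 7 shows that $K$ admits no further improvement of the order of any power of $b$.

As a numerical example, take equal variances $v=0.024$ and $\lambda=1/2$. Passing from $e^{v\psi}$ to $1+v\psi$ lowers the bound on $\mathrm Ee^{\lambda X}$ by about $1.8\times10^{-5}$. By Theorem 9 with $m=9$, no argument can lower it by another $10^{-7}$.

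The same constant limits how many of the inequalities (1) can be equalities. Let $v\le8/9$. By Theorem 9, equality can hold for all $2\le k\le2R-5$. It cannot hold for all $2\le k\le2R+6$, by Theorem 4 and the expansion $\kappa(\lambda)=\log(2/\lambda)+o(1)$ as $\lambda\to0$.

Our examples have nonnegative moments, so the results also hold with $|\mathrm EX^k|$ on the left of (1). The condition with $\mathrm E|X|^k$ behaves differently. If $\mathrm E|X|^3\le3v$, the Cauchy–Schwarz inequality gives $\mathrm E|X|\ge v/3$, so the negative part has $\mathrm EX_-\ge v/6$. Then $\mathrm EX^3\le3v-2(v/6)^3$, and $D_X(\lambda)\ge v^3\lambda^3/648$.

## 6. Conclusion and future work

Under Bernstein's condition with signed moments, the sample size and the dispersion of the variances lead to the bound $B_V$. In the range of Corollary 10(i), its rate can be improved by $\exp\{-(192/b)^{1/3}\}$, up to powers of $b$, and by no more.

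We have not determined the correct power of $v$ in (3). Nor have we found, for fixed $\lambda<1$, the exact constant in the decay of $\inf_XD_X(\lambda)$ as $v\to0$. Our results place the limit points of $-(2R)^{-1}\log\inf_XD_X(\lambda)$ between $\max\{1,\log(1/\lambda)\}$ and $\kappa(\lambda)$. The ratio of these two bounds tends to $1$ at both ends of $(0,1)$.
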